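# The approximation ratio of greedy matching on random samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy matching estimates the 1-Wasserstein distance between two $n$-point datasets by repeatedly pairing the closest unmatched points. In the worst case it overestimates by a factor $\Theta(n^{\log_2(3/2)})$. We determine what becomes of this factor when the datasets are random samples, with no assumption on the metric space.

If both samples come from the same distribution, the worst ratio of expected greedy cost to expected optimal cost is $2^{\Theta(\sqrt{\log n})}$. It is polylogarithmic when covering numbers grow boundedly from one scale to the next. If the samples come from two arbitrary distributions, the worst ratio is $\Theta(n^{\log_9(3/2)})$. Thus sampling alone lowers the exponent from $0.585$ to $0.185$.

As an application, we obtain a guarantee for the permutation test that compares two datasets by their greedy cost.

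## 1 Introduction

Wasserstein distance is a common way to measure how far one training set is from another. Suppose, for example, that two libraries of molecules were collected in different assays, and we want to reweigh one so that it resembles the other. Exact optimal transport is expensive on large libraries. Worah [W] proposed drawing a random sample from each and matching the samples greedily.

The difficulty is the example of Reingold and Tarjan [RT], on which greedy loses a factor $n^{\log_2(3/2)}$. In [W] this is addressed by assuming that the data lie in a hypercube and admit a small covering. Sampling is treated separately, as a further error to be controlled. But the Reingold–Tarjan example is delicately arranged, and a random sample is not. Does sampling itself improve the guarantee, and is a covering assumption still needed?

We answer both questions.

- Theorem 3.1, the main result, gives the ratio $2^{\Theta(\sqrt{\log n})}$ for two samples from one distribution. The upper bound holds even if an adversary places all $2n$ points and only their division into two sets is random.
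- Theorem 3.2 shows that small coverings make this ratio polylogarithmic. By Theorem 3.1, some geometric assumption is necessary for that conclusion.
- Theorem 3.3 gives the ratio $\Theta(n^{\log_9(3/2)})$ for samples from two arbitrary distributions.

*Organization:* Section 2 reviews earlier work. Section 3 states the results and outlines the arguments, and Section 4 gives an application. The supplement contains the formal statements and all proofs.

## 2 Related work

Reingold and Tarjan [RT] determined the worst case of greedy metric matching. Their argument and example also apply to the bipartite problem. To our knowledge, their bound was the best available for random samples in a general metric space.

Average-case work has concentrated on Euclidean space. Avis, Davis and Steele [ADS] and Frieze, McDiarmid and Reed [FMR] studied the non-bipartite algorithm. The bipartite greedy matching is also the stable matching for distance preferences, and Holroyd, Pemantle, Peres and Schramm [HPPS] bounded its edge lengths for Poisson points. Ottolini and Steinerberger [OS] bounded greedy for concave costs in any metric space. They note that their deterministic bound should miss cancellations present in random inputs. Online greedy, analyzed for Euclidean samples by Yang and Yu [YY1], is a different algorithm.

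Several of our ingredients have earlier sources.

- Greedy matching is a comparator network [MS], and monotone sum-preserving maps are non-expansive in $\ell_1$ [CT].
- That color fluctuations govern the number of survivors is familiar from two-species annihilation [BL].
- Indexing scales by the volume of a ball is the idea of measured descent [KLMN].
- Theorem 3.2 uses the random partition of [CKR].
- Theorem 3.3 uses the path-merging argument of [RT]. The exponent $\log_3 2$ that arises there also appears in [AS], and Lemma B.10 is related to the sample-size inequality of [YY2].

## 3 Problem statement and overview of results

Let $\mu,\mu'$ be distributions with finite first moment on a separable metric space.

### 3.1 Greedy algorithm

**Algorithm 1 (Sample and match).**

1. Draw $n$ red points from $\mu$ and $n$ blue points from $\mu'$, all independently.
2. Sort the pairs of points by distance, breaking ties uniformly at random.
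3. Scan the list, and select each red–blue pair whose two points are still unmatched.

Write $\mathrm{GR}$ for the total length of the selected edges and $\mathrm{OPT}$ for the least length of a perfect red–blue matching. Thus $\mathrm{OPT}/n$ is the 1-Wasserstein distance between the samples.

Let $R_2(n)$ be the supremum of $\mathbb E\,\mathrm{GR}/\mathbb E\,\mathrm{OPT}$ over all spaces and all $\mu,\mu'$ with $\mathbb E\,\mathrm{OPT}>0$. Let $R_1(n)$ be the supremum restricted to $\mu=\mu'$. Throughout, $n\ge2$, and $c,C$ denote positive absolute constants that may change from line to line.

### 3.2 Theoretical results

#### 3.2.1 Samples from one distribution

**Theorem 3.1** (see Theorems B.5 and B.9). *For all large $n$,*
$$e^{c\sqrt{\ln n}}\le R_1(n)\le e^{C\sqrt{\ln n}}.$$

For the upper bound, consider the points still unmatched at distance $r$. Those in a set of diameter $r$ share a color, so their number is the modulus of a centered random variable. Its variance can be charged to $\mathrm{OPT}$, unless the fluctuation has been carried in from a much denser region. We show that greedy loses only a constant factor each time the number of points in a ball grows by a factor $K$. The total loss is about $\sqrt K\,C^{\ln n/\ln K}$, and we take $\ln K=\sqrt{\ln n}$.

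For the lower bound, consider a cloud of unmatched points with total mass $m$ and mutual distance $\ell$. It costs about $m\ell/2$ to match. We exhibit a finite graph on which greedy turns such clouds into one new cloud, whose value $m\ell$ exceeds the sum of theirs by a factor $1071/1069$. Substituting the graph into itself $k$ times gives a ratio exponential in $k$, using $e^{O(k^2)}$ points.

#### 3.2.2 Small coverings

A space has *doubling dimension at most $g$* if, for every $r$, each subset of diameter $r$ is a union of at most $2^g$ sets of diameter at most $r/2$.

**Theorem 3.2** (see Theorems B.6 and B.9). *If $\mu=\mu'$ and the doubling dimension is at most $g\ge1$, then*
$$\mathbb E\,\mathrm{GR}\le(Cg\ln n)^{g/2+1}\,\mathbb E\,\mathrm{OPT}.$$
*For all large $g$ there are such instances with ratio at least $2^{cg}$.*

#### 3.2.3 Samples from two distributions

**Theorem 3.3** (see Theorem B.12). $R_2(n)=\Theta(n^{\log_9(3/2)})$.

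The Reingold–Tarjan example of depth $k$ has ratio of order $(3/2)^k$ and diameter $3^k$. An adversary can build it from $2^k$ pairs. A random sample needs about $9^k$ pairs before its fluctuations stop dominating $\mathrm{OPT}$. We show that no other instance does better.

We do not match the constants $c$ and $C$ in Theorem 3.1. Its lower bound uses a graph metric, and we do not know whether it can be realized in a hypercube.

## 4 Example application: comparing two datasets

Before reweighing one dataset towards another, one may test whether they differ at all. A permutation test pools the $2n$ points and divides them at random into equal halves. Its $p$-value is the probability that the resulting cost is at least the observed cost.

**Corollary 4.1.** *Fix two $n$-point datasets in any metric space. Let $W>0$ be the mean of $\mathrm{OPT}$ over random divisions. If the observed optimal cost is at least $e^{C\sqrt{\ln n}}W/\delta$, then the test based on greedy cost has $p$-value at most $\delta$.*

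Indeed, the observed greedy cost is at least the observed optimum, so Theorem B.5 and Markov's inequality apply. The guarantee does not depend on the dimension of the data.

Theorem 3.1 also extends to small tilts of the kind used for reweighing in [W].

**Corollary 4.2.** *If the space has diameter $\Delta$ and $\mu'=(1-\alpha)\mu+\alpha\kappa$ for some distribution $\kappa$, then*
$$\mathbb E\,\mathrm{GR}\le 2e^{C\sqrt{\ln n}}\,\mathbb E\,\mathrm{OPT}+\alpha n\Delta .$$

The proof is in Section C.9.

## A Supplement

Section B gives the definitions and formal statements. Section C gives the proofs.

## B Formal setup and theorem statements

### B.1 Greedy as cancellation of charges

An *ordered space* is a finite pseudometric space $(X,d)$ with a linear order on its pairs in which shorter pairs come first. Balls $B(x,r)$ are closed, and $|e|$ is the length of the pair $e$.

A *charge* is a vector $\xi\in\mathbb R^X$, with positive entries red and negative entries blue. *Processing* a pair whose entries have opposite signs lowers both moduli by the smaller one. Processing any other pair does nothing. Let $\Gamma_r\xi$ be the result of processing, in order, all pairs of length at most $r$. We refer to $r$ as time.

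For a coloring $\xi\in\{\pm1\}^X$ with $n$ points of each color, this is the greedy algorithm. Let $\lambda(x)$ be the length of the greedy edge at $x$. The support of $\Gamma_r\xi$ is $U_r=\{x:\lambda(x)>r\}$, and
$$\mathrm{GR}=\frac12\int_0^\infty|U_r|\,dr. \tag{1}$$

**Lemma B.1.**

(a) *Processing any sequence of pairs is non-expansive in $\ell_1$.*

(b) *For a coloring $\xi$ and $P\subseteq X$, the sum $\sum_{x\in P}|\Gamma_r\xi(x)-\Gamma_r(\xi1_P)(x)|$ is at most the number of greedy edges of length at most $r$ with exactly one endpoint in $P$.*

(c) *If $d$ is a metric, the given order is induced without ties by a metric $d'$ with $d\le d'\le2d$.*

### B.2 Randomly colored points

In this subsection $X$ is a fixed ordered space with $2n$ points and diameter $D>0$. The coloring $\xi$ is uniform among those with $n$ points of each color, and $W=\mathbb E\,\mathrm{OPT}$. Algorithm 1 with $\mu=\mu'$ has this form after conditioning on the pooled sample and the order.

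**Lemma B.2.** *Fix $S\subseteq P\subseteq X$, with $S$ covered by $N$ sets of diameter at most $r$. Then*
$$\mathbb E\sum_{x\in S}|\Gamma_r(\xi1_P)(x)|\le\sqrt{2N|P|}.$$

**Lemma B.3.** *Let $Z\subseteq X$ have mutual distances at least $2\rho$, and put $f_z=(\rho-d(z,\cdot))_+$. If each $f_z$ is supported on at most $n$ points, then $W\ge2^{-3/2}\sum_{z\in Z}\|f_z\|_2$. In particular $D\le6W$.*

For $0<v\le n$, let $\rho_v(x)$ be the least $\rho$ with $|B(x,\rho)|>v$. This function of $x$ is 1-Lipschitz, and it vanishes if $v<1$. For $0<\varepsilon\le1$, define the truncated cost
$$T_\varepsilon(v)=\sum_x\mathbb E\min\{\lambda(x),\varepsilon\rho_v(x)\}.$$

**Lemma B.4 (Growth lemma).**

(a) $\mathbb E\,\mathrm{GR}\le(2/\varepsilon)\,T_\varepsilon(n)$.

(b) *For $\varepsilon=1/100$, $K\ge2$ and $v\le n$,*
$$T_\varepsilon(v)\le1600\,T_\varepsilon(v/K)+C\sqrt K\,(\ln n)^2\,W.$$

**Theorem B.5.** $\mathbb E\,\mathrm{GR}\le e^{C\sqrt{\ln n}}\,W$.

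**Theorem B.6.** *If $X$ has doubling dimension at most $g\ge1$, then $\mathbb E\,\mathrm{GR}\le(Cg\ln n)^{g/2+1}W$.*

### B.3 The lower bound

Fix an even integer $b\ge100$ and put $A=b^4$. A *module* is an ordered metric space of diameter at most 1, with the following data.

- It carries independent charges $\xi(x)\sim N(0,\sigma_x^2)$.
- It is partitioned into *groups* of $A$ points, and $\sigma$ is constant on each group.
- It has $A$ disjoint nonempty *terminal sets*. Points in different terminal sets are at distance 1.

Its *weight* is $\sum_x\sigma_x$. Its *price* is $\sum_G\operatorname{diam}(G)\sum_{x\in G}\sigma_x$, summed over groups $G$. The price will bound the optimal cost.

A charge is *ideal with signs $s\in\{\pm1\}^A$* if it vanishes outside the terminal sets and, on the $i$-th terminal set, has total $s_i/A$ and no entry of sign $-s_i$. Pairs of length less than 1 leave an ideal charge unchanged.

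A module has *error at most $\delta$* if there are independent uniform signs, determined by $\xi$, such that the expected $\ell_1$ distance from $\Gamma_{1/21}\xi$ to the set of ideal charges with those signs is at most $\delta$.

**Lemma B.7.** *There is a module with at most $A^3$ points, weight at most $4b$, price at most $4$ and error at most $C/b$.*

**Lemma B.8 (Amplification).** *From a module with error at most $\delta$ one can build a module with error at most $65(\delta+A^{-1/2})$. The number of points is multiplied by at most $5A^3$, the weight by at most $65$, and the price by at most $\theta=1069/1071$.*

**Theorem B.9.** *For all large $k$ and all $n\ge e^{Ck^2}$, there is a distribution $\mu=\mu'$ on a finite metric space of doubling dimension $O(k)$ with $\mathbb E\,\mathrm{GR}\ge c\,\theta^{-k}\,\mathbb E\,\mathrm{OPT}$.*

### B.4 Two distributions

**Lemma B.10.** *In the setting of Section B.2, some $x_0\in X$ satisfies $|X\setminus B(x_0,t)|\le C(W/t)^2$ for all $t>0$.*

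**Lemma B.11.** *Let $p=\log_32$. Take any $n$ red and $n$ blue points and any point $x_0$. Let $N(t)$ count the red points outside $B(x_0,t)$. Then*
$$\mathrm{GR}\le8\,\mathrm{OPT}+8\,\mathrm{OPT}^{\,p}\int_0^\infty N(t)^{1-p}\,t^{-p}\,dt .$$

**Theorem B.12.** *Suppose the red points are i.i.d. and the blue set is independent of them. Then $\mathbb E\,\mathrm{GR}\le Cn^{\log_9(3/2)}\,\mathbb E\,\mathrm{OPT}$. For each $n$, some instance of Algorithm 1 attains this order.*

## C Proofs and details

### C.1 Proofs of Lemmas B.1–B.3

**Lemma B.1.** (a) Processing sends a pair of entries $(u,v)$ to
$$\big(\operatorname{median}(0,u,u+v),\ \operatorname{median}(0,v,u+v)\big).$$
This map is monotone and preserves the sum. Raising one input by $t$ therefore changes the output by exactly $t$ in $\ell_1$. Change the inputs one at a time.

(b) Delete from $P$ the endpoints of the edges being counted, and call the rest $P'$. A pair is selected exactly when it is bichromatic and meets no earlier selected pair. Up to time $r$, every selected pair meeting $P'$ lies inside $P'$. By induction along the order, greedy on $P'$ alone selects the same pairs inside $P'$. Hence $\Gamma_r(\xi1_{P'})=(\Gamma_r\xi)1_P$. Now apply (a).

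(c) Let $\delta$ be half the least positive distance. Add $\delta(1+j/J)$ to the length of the $j$-th of the $J$ pairs. The added terms lie in $[\delta,2\delta]$, so they form a metric. ∎

For the next two proofs, generate $\xi$ by splitting $X$ uniformly at random into $n$ couples. Independent signs $\epsilon_1,\dots,\epsilon_n$ then decide which member of each couple is red.

**Lemma B.2.** Partition $S$ into $N$ cells of diameter at most $r$. Let $F\in\mathbb R^N$ list the totals of $\Gamma_r(\xi1_P)$ on the cells. The survivors in a cell share a color, so the quantity to bound is $\mathbb E\|F\|_1$.

Condition on the couples. Then $F$ is an odd function of $\epsilon$, so it has mean zero. If couple $i$ has $a_i\le2$ members in $P$, flipping $\epsilon_i$ changes $F$ by at most $2a_i$ in $\ell_1$, by Lemma B.1(a). Write $\epsilon^{(i)}$ for the flipped vector. The Efron–Stein inequality gives
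$$\mathbb E\|F\|_2^2\le\frac14\sum_i\mathbb E\|F(\epsilon)-F(\epsilon^{(i)})\|_2^2\le\sum_ia_i^2\le2|P|.$$
Apply Cauchy–Schwarz. ∎

**Lemma B.3.** Every sum $\sum_z\pm f_z$ is 1-Lipschitz. Hence $\mathrm{OPT}\ge\sum_z|\langle f_z,\xi\rangle|$.

Fix $f=f_z$. Let $Y$ be the sum of $f(x)^2$ over points $x$ whose partner in the couple lies outside the support of $f$. Then $Y\le\|f\|_2^2$ and $\mathbb EY\ge\|f\|_2^2/2$. Khintchine's inequality $\mathbb E|\sum a_i\epsilon_i|\ge2^{-1/2}\|a\|_2$ gives
$$\mathbb E|\langle f,\xi\rangle|\ge2^{-1/2}\,\mathbb E\sqrt Y\ge2^{-1/2}\,\frac{\mathbb EY}{\|f\|_2}\ge2^{-3/2}\|f\|_2.$$

For the last claim, take $\rho=D/2$ and two points at distance $D$. The two functions have disjoint supports, so one support has at most $n$ points. Use that function alone. ∎

### C.2 Proofs of Lemma B.4 and Theorem B.5

**Lemma B.4(a).** Two balls with more than $n$ points each must intersect. So points with $\rho_n\le r/2$ are within distance $r$ of each other, and those in $U_r$ share a color. Since $U_r$ has equally many points of each color,
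$$|U_r|\le2\,|\{x\in U_r:\rho_n(x)>r/2\}|.$$
By (1), $\mathrm{GR}\le\sum_x\min\{\lambda(x),2\rho_n(x)\}$, which proves (a).

**Lemma B.4(b).** Write $T=T_\varepsilon$. For $R\in\{D/2,D/4,\dots\}$ and $r\le2\varepsilon R$, let
$$S(r,R)=\{x:\ R<\rho_v(x)\le2R,\ \ \rho_{v/K}(x)\le r/8\}.$$
We have $T(v)=\sum_x\int_0^{\varepsilon\rho_v(x)}\mathbb P(x\in U_r)\,dr$. The range $r<8\rho_{v/K}(x)$ contributes at most $(8/\varepsilon)T(v/K)$, and the range $r<D/n$ contributes at most $2D$. Therefore
$$T(v)\le800\,T(v/K)+2D+\sum_R\int_{D/n}^{2\varepsilon R}\mathbb E|U_r\cap S(r,R)|\,dr. \tag{2}$$
The sum is over the at most $\log_2n$ values of $R$ with $2\varepsilon R\ge D/n$.

Fix $r,R$ with $S=S(r,R)$ nonempty. Let $Z\subseteq S$ be a maximal set with mutual distances greater than $r/2$. Each $z\in Z$ satisfies
$$|B(z,r/8)|>v/K,\qquad |B(z,R)|\le v .$$
Lemma B.3 with $\rho=r/4$ gives $W\ge2^{-3/2}|Z|(r/8)\sqrt{v/K}$. Equivalently,
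$$|Z|\sqrt{2v}\le32\sqrt K\,W/r. \tag{3}$$

Choose $t$ uniformly in $[0,R/4]$, independently of the colors, and put $P=\{y:d(y,S)\le t\}$. The balls $B(z,R)$ cover $P$, so $|P|\le v|Z|$. The balls $B(z,r/2)$ cover $S$. By Lemma B.2, greedy on $P$ alone leaves on average at most $|Z|\sqrt{2v}$ points of $S$ unmatched at time $r$.

An edge $e$ with $|e|\le r$ has exactly one endpoint in $P$ with probability at most $4|e|/R$. This can happen only if both endpoints are within $R/2$ of $S$. They then lie in
$$Y_R=\{y:R/2<\rho_v(y)\le4R\}.$$
Let $T_R$ be the contribution of $Y_R$ to $T(v)$. If $y$ is an endpoint of such a greedy edge, then $\lambda(y)=|e|\le2\varepsilon R\le4\varepsilon\rho_v(y)$. Hence $|e|\le4\min\{\lambda(y),\varepsilon\rho_v(y)\}$, and these edges have expected total length at most $2T_R$. Lemma B.1(b) and (3) now give
$$\mathbb E|U_r\cap S|\le\frac{32\sqrt K\,W}{r}+\frac{8T_R}{R}.$$

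Each point lies in at most three of the sets $Y_R$. So the last term of (2) is at most
$$C\sqrt K(\ln n)^2W+48\varepsilon\,T(v).$$
Since $48\varepsilon<1/2$ and $D\le6W$, rearranging proves (b). ∎

**Theorem B.5.** Start at $v=n$ and iterate Lemma B.4(b) until $v<1$, where $T$ vanishes. By part (a),
$$\mathbb E\,\mathrm{GR}\le C\sqrt K\,(\ln n)^2\,1600^{\ln n/\ln K}\,W.$$
Take $K=e^{\sqrt{\ln n}}$. ∎

### C.3 Proof of Theorem B.6

Put $L=16g\ln n$, $\varepsilon=1/(6L)$ and $T=T_\varepsilon(n)$. For each $r$, let $R=Lr$ and $S_r=\{x:\rho_n(x)>6R\}$. Then
$$T\le2D+\int_{D/n}^D\mathbb E|U_r\cap S_r|\,dr.$$

Let $Z\subseteq S_r$ be a maximal set with mutual distances greater than $R$. A ball of radius $6R$ contains at most $2^{4g}$ points of $Z$. So $Z$ splits into at most $2^{4g}$ classes, each with mutual distances greater than $6R$. Lemma B.3 with $\rho=3R$, applied to each class, gives
$$\sum_{z\in Z}|B(z,2R)|^{1/2}\le2^{4g+2}\,W/R.$$

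Choose $t$ uniformly in $[R,2R]$ and order $Z$ at random. Assign each point to the first center within distance $t$, if there is one. The resulting parts cover $S_r$.

Consider a pair $e$ with $|e|\le r$, and rank the centers within $2R$ of $e$ by their distance to it. If $e$ is cut, the first ball to meet $e$ contains just one endpoint. For the $i$-th nearest center, this requires $t$ to fall in an interval of length at most $|e|$. It also requires that center to precede the $i-1$ nearer ones. Thus $e$ is cut with probability at most
$$\sum_{i\le2^{4g}}\frac{|e|}{iR}\le\frac{4g|e|}R.$$

An endpoint $y$ of a pair that can be cut lies within $3R$ of $Z$, so $r\le2\varepsilon\rho_n(y)$. The greedy edges of this kind therefore have expected total length at most $T$. Each part is covered by $(8L)^g$ sets of diameter at most $r$. Applying Lemmas B.1(b) and B.2 to every part gives
$$\mathbb E|U_r\cap S_r|\le\frac{C^gL^{g/2}W+8gT}{Lr}.$$
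Integration yields $T\le2D+C^gL^{g/2-1}W\ln n+T/2$. Lemma B.4(a) finishes the proof. ∎

### C.4 Proof of Lemma B.7

To *join* two vertex sets at length $\ell$ is to add all edges of length $\ell$ between them. Graphs carry their shortest-path metric. A set is *balanced of mass $2m$* if it holds $m$ of each color.

A *wire of step $\ell$* is a source vertex followed by a sequence of sets, called stations, each joined to its predecessor at length $\ell$. We use the following observation repeatedly.

> Suppose each station is balanced of mass $2m$, and the source has charge of modulus at least $m$. Process the joins in order. The source loses $m$, the last station is left with $m$ of the source's color, and all other stations are emptied.

Take a group of $A$ sources with $\sigma=b/A$. Attach to each source a wire of step $1/b$ with $b$ stations. Each station is a group with $\sigma=\sqrt{2\pi}/A^2$, so it holds $1/A$ of each color in expectation. Connect the points within each group by edges of length $1/b$.

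Among pairs of length $1/b$, process the wires first. Truncate distances at 1, and take the last stations as terminal sets. The bounds on size, weight and price follow directly.

Let $s_i$ be the sign of source $i$. Modify the input in two ways.

- Make each station balanced of mass $2/A$. The expected $\ell_1$ change is $O(A^{-3/2})$ per station, and $O(b/\sqrt A)$ in total.
- Raise the modulus of each source to at least $1/A$. The expected total change is at most $1/b$.

The wires now produce an ideal charge on the terminal sets. The charges left at the sources are independent and symmetric, with standard deviation at most $b/A$. They cancel each other down to the modulus of their sum, which has mean at most $b/\sqrt A$. Since $b/\sqrt A=1/b$, Lemma B.1(a) bounds the error by $C/b$. ∎

### C.5 Proof of Lemma B.8

We first describe a graph, the *circuit*, and compute how greedy acts on it. We then substitute the given module into it.

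A *cloud of mass $m$ and length $\ell$* consists of $A$ vertices, each with charge $\pm m/A$, connected pairwise by edges of length $\ell$. Its *value* is $m\ell$.

**The pump.** A pump consists of the following clouds, for $1\le\alpha,\beta\le A$.

| Cloud | Mass of each | Length |
|---|---|---|
| $\mathsf S$, with vertices $\mathsf s_\beta$ | $1$ | 1 |
| $\mathsf O_\beta$, with vertices $\mathsf o_{\alpha\beta}$ | $3/A$ | 1 |
| $\mathsf P_{\alpha\beta}$ | $2/A^2$ | 1 |
| $\mathsf U_{\alpha\beta},\ \mathsf V_{\alpha\beta},\ \mathsf W_{\alpha\beta}$ | $4/A^2$ | 1 |
| $\mathsf C_\beta$ | $2/A$ | 4 |

For each $(\alpha,\beta)$, suppressing indices, make the following joins at length 1:
$$\mathsf s\text{–}\mathsf P,\quad \mathsf o\text{–}\mathsf W,\quad \mathsf P\text{–}\mathsf U,\quad \mathsf o\text{–}\mathsf U,\quad \mathsf U\text{–}\mathsf V,\quad \mathsf V\text{–}\mathsf W.$$
Also join $\mathsf W_{\alpha\beta}$ to $\mathsf C_\beta$ at length 4. The pump has total mass 20 and total value 26.

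Put $\mathcal V=\bigcup\mathsf V_{\alpha\beta}$ and $\mathcal C=\bigcup\mathsf C_\beta$. We will see that $\mathcal V$ can replace a cloud of mass 2 and length 5, while $\mathcal C$ replaces one of mass 1 and length 17. Those two clouds have total value 27. This is the source of the gain.

**The circuit.** Begin with a source cloud of length 17 whose vertices have charges $\pm3/2$. Attach to each of its vertices an *arm*, consisting of one pump and two wires.

- The first wire has step 5 and 34 stations. Station 17 is the pump's set $\mathcal V$. The others are clouds of mass 2 and length 5.
- The second wire has step 17 and 10 stations. Station 5 is the pump's set $\mathcal C$. The others are clouds of mass 1 and length 17.

The *tip* of an arm is the union of its two last stations. There are at most $5A^3$ clouds. Each arm, with its source vertex, accounts for
$$\text{mass }\ 1.5+20+66+9=96.5,\qquad\text{value }\ 25.5+26+330+153=534.5. \tag{4}$$

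Give the source position 0, the $j$-th stations positions $5j$ and $17j$ respectively, and the whole pump position 85. Position is 1-Lipschitz, and the tips have position 170. So different tips are at distance $170+17+170=357$.

**Claim.** *There is a fixed ordering of ties with the following property. If all clouds except the source cloud are balanced, then at time 17 each tip holds $3/2$ of its source's color and nothing else remains.*

*Proof.* All distances are integers. At each length, the pairs named below are processed first.

*Length 1.* Process the steps of the following table in order, each for all $(\alpha,\beta)$. An entry $(u,v)$ means $u$ red and $v$ blue, in units of $A^{-2}$. By symmetry we take $\mathsf o$ to be red. The vertex $\mathsf s_\beta$ holds $A$ units, and spends one on each $\mathsf P_{\alpha\beta}$.

| Step | If $\mathsf s_\beta$ is red | If $\mathsf s_\beta$ is blue |
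|---|---|---|
| $\mathsf s$–$\mathsf P$ | $\mathsf P=(1,0)$ | $\mathsf P=(0,1)$ |
| $\mathsf o$–$\mathsf W$ | $\mathsf o=(1,0),\ \mathsf W=(2,0)$ | $\mathsf o=(1,0),\ \mathsf W=(2,0)$ |
| $\mathsf P$–$\mathsf U$, then $\mathsf o$–$\mathsf U$ | $\mathsf U=(2,0)$ | $\mathsf U=(1,1)$ |
| pairs inside $\mathsf U$ | $\mathsf U=(2,0)$ | $\mathsf U=(0,0)$ |
| $\mathsf U$–$\mathsf V$ | $\mathsf V=(2,0)$ | $\mathsf V=(2,2)$ |
| $\mathsf V$–$\mathsf W$ | $\mathsf V=(2,0),\ \mathsf W=(2,0)$ | $\mathsf V=(2,0),\ \mathsf W=(0,0)$ |

The clouds $\mathsf S,\mathsf O,\mathsf P,\mathsf U$ are now empty. Each $\mathsf V_{\alpha\beta}$ holds two units of the color of $\mathsf o_{\alpha\beta}$. So does $\mathsf W_{\alpha\beta}$ if that is also the color of $\mathsf s_\beta$, and otherwise it is empty.

*Lengths 2 and 3.* Pairs this short are connected by unit edges inside a pump. Such a path can leave the vertices indexed by $(\alpha,\beta)$ only through $\mathsf o_{\alpha\beta}$ or $\mathsf s_\beta$. These are at distances 2 and 3 from $\mathsf V_{\alpha\beta}$, and at distances 1 and 4 from $\mathsf W_{\alpha\beta}$.

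So two charged vertices at distance less than 4 either have the same $(\alpha,\beta)$, or lie in $\mathsf W$-clouds with the same $\beta$. In both cases they share a color, and nothing happens.

*Length 4.* Process the joins $\mathsf W$–$\mathsf C$. Since $\mathsf O_\beta$ was balanced, the clouds $\mathsf W_{\alpha\beta}$ together hold $1/A$ of the color of $\mathsf s_\beta$. They are emptied, and $\mathsf C_\beta$ is left with $1/A$ of that color. Now $\mathcal V$ is balanced of mass 2 and $\mathcal C$ is balanced of mass 1. Opposite charges are at distance at least 5.

*Length 5.* Process the first wire in order. This empties $\mathcal V$, leaves $1/2$ at the source, and leaves 1 at the last station.

*Remaining lengths below 17.* A path from $\mathsf C_\beta$ can leave the vertices with index $\beta$ in three ways:

- through $\mathsf s_\beta$, using length at least $8+1$;
- through a $\mathsf V$-cloud, using length at least $5+5$;
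- directly, by an edge of length 17.

The only edge joining the vertices with index $\beta$ to those with index $\beta'$ is $\mathsf s_\beta\mathsf s_{\beta'}$. Hence different $\mathsf C$-clouds are at distance at least $\min(8+1+8,\,9+9)=17$.

Every edge at an ordinary station of the second wire has length 17, and different arms are at distance at least 17. Within an arm, the source, $\mathcal C$ and the end of the first wire are at least 85 apart by position. So nothing happens.

*Length 17.* Process the second wire in order. This empties the source and $\mathcal C$, and leaves $1/2$ at the last station. The claim follows.

**Substitution.** Replace each cloud of mass $m$ and length $\ell$ by an independent copy of the given module, with charges multiplied by $m$ and distances by $\ell$. Each circuit vertex $x$ then corresponds to a terminal set $T_x$. For all distinct $x,y$, join $T_x$ to $T_y$ at their circuit distance $d_0(x,y)$.

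The resulting shortest-path metric has two properties.

1. Points of $T_x$ and $T_y$ are at distance exactly $d_0(x,y)$. Indeed, passing through a copy between two of its terminal sets costs at least $\ell$, which is at least their circuit distance.
2. Pairs at distance less than 1 lie in one copy and keep their distance from that copy.

Order the pairs in property 2 as in their copies. Among longer pairs, process each block $T_x\times T_y$ consecutively, following the circuit's order. Order the other ties arbitrarily.

Process all pairs of length less than 1. Since $1\le\ell\le17$, every copy has then passed its own time $1/21$ and has not reached its own time 1. By Lemma B.1(a), it is within expected distance $m\delta$ of a scaled ideal charge. The corresponding signs are independent and uniform over all circuit vertices.

Next balance every cloud except the source cloud, by flipping as few signs as possible. For a cloud of mass $m$, the expected change is
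$$(m/A)\,\mathbb E\Big|\sum_is_i\Big|\le mA^{-1/2}.$$

In the modified charge, each $T_x$ holds one color and all other points are empty. By property 1, the totals on the sets $T_x$ now evolve exactly as in the circuit, so the claim applies.

Divide charges by $3A/2$ and distances by 357, then truncate distances at 1. Time 17 becomes $1/21$. Keep the groups of the copies, and take one terminal set $\bigcup_{x\in\text{tip}}T_x$ for each tip.

By (4), the total cloud mass is now $96.5/1.5<65$. This gives the bound on the weight and, by Lemma B.1(a), the bound on the error. The price is multiplied by at most
$$\frac{534.5}{1.5\cdot357}=\frac{1069}{1071}. \qquad ∎$$

### C.6 Proof of Theorem B.9

Take $b=100^k$. Start from Lemma B.7 and apply Lemma B.8 $k$ times. The resulting module $X$ has $e^{O(k^2)}$ points, error $O(0.65^k)$, price at most $4\theta^k$, and weight $M\le4b\cdot65^k$.

Add a point $z$ at distance 1 from all others. Put $h=|X|^2$ and
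$$\mu(x)=\frac{h^2\sigma_x^2}{2n}\qquad(x\in X),$$
and give $z$ the remaining probability. This is possible for $n\ge e^{Ck^2}$, since $\Lambda=n\mu(X)=e^{O(k^2)}$.

By Lemma B.1(c), we may enforce our order at the cost of a factor 2 in the ratio. Let $\zeta(x)$ be the number of red samples at $x$ minus the number of blue samples there. Greedy first cancels coincident points, and then acts on $\zeta$ by processing pairs.

*Greedy cost.* We use two standard facts.

- A $\mathrm{Binomial}(n,\Lambda/n)$ variable is within total variation $\Lambda^2/n$ of a $\mathrm{Poisson}(\Lambda)$ variable (Le Cam). So the red and blue counts on $X$ agree with independent Poisson counts with probability $1-o(1)$ as $k\to\infty$.
- The difference of two independent $\mathrm{Poisson}(t)$ variables is within 1-Wasserstein distance $C$ of $N(0,2t)$, uniformly in $t$. For $t\ge1$ this is the $L^1$ Berry–Esseen bound for a sum of $\lfloor t\rfloor$ i.i.d. terms. For $t<1$ it is trivial.

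We can therefore couple the samples with the module so that $\sum_{x\in X}|\zeta(x)/h-\xi(x)|\to0$ in probability. An ideal charge has $\ell_1$ norm 1 and is unchanged by pairs shorter than 1. By Lemma B.1(a), with probability $1-o(1)$ at least $h/2$ samples survive all such pairs. Hence $\mathbb E\,\mathrm{GR}\ge h/5$.

*Optimal cost.* Match first within points, then within groups, and then arbitrarily. For every $F\subseteq X$,
$$\mathbb E\Big|\sum_{x\in F}\zeta(x)\Big|\le\sqrt{2n\mu(F)}=h\Big(\sum_{x\in F}\sigma_x^2\Big)^{1/2}.$$
So the second stage costs at most $4h\theta^k$ in expectation. Each edge of the third stage has length at most 1 and an endpoint in $X$. Its expected total cost is thus at most $hM/\sqrt A\le4h\,(0.65)^k$. Hence $\mathbb E\,\mathrm{OPT}\le8h\theta^k$.

*Doubling dimension.* A subset of a module with diameter less than $1/357$ lies in one copy, with distances merely rescaled, and is handled by induction. For larger subsets, cover the whole module by its at most $(5A^3)^3$ copies three levels down. Each has diameter at most $21^{-3}<1/714$. A module with fewer than three levels has only $A^{O(1)}$ points. So the dimension is $O(\log A)=O(k)$. Adding $z$ and applying Lemma B.1(c) preserves this bound. ∎

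Taking $k=\lfloor c\sqrt{\ln n}\rfloor$ completes Theorem 3.1. Taking $k=\lfloor cg\rfloor$ completes Theorem 3.2.

### C.7 Proofs of Lemmas B.10 and B.11

**Lemma B.10.** Fix $r>0$ and let $F=\{x:\rho_n(x)>r\}$. We show that $W\ge cr\sqrt{|F|}$. Assume $F$ is nonempty, and put $r_j=8^{-j}r$ and $v_j=256^{-j}|F|$.

Assign to $x\in F$ the least $j\ge0$ with $|B(x,r_{j+1})\cap F|>v_{j+1}$. Such a $j$ exists because the ball contains $x$. By minimality, $|B(x,r_j)\cap F|\le v_j$; for $j=0$ this is trivial.

Some $j$ is assigned to at least $2^{-j-1}|F|$ points. A maximal subset $Z$ of these points with mutual distances greater than $r_j$ has $|Z|\ge2^{-j-1}|F|/v_j$. Lemma B.3 with $\rho=r_j/2$ gives
$$W\ge c\,|Z|\,r_j\sqrt{v_{j+1}}\ge c\,\Big(\frac{256}{2\cdot8\cdot16}\Big)^jr\sqrt{|F|}=cr\sqrt{|F|}.$$

Let $x_0$ minimize $\rho_n$. If $\rho_n(x)\le t/2$, the balls of radius $t/2$ about $x$ and $x_0$ intersect, so $d(x,x_0)\le t$. Take $r=t/2$. ∎

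**Lemma B.11.** Fix an optimal matching. At any stage, its union with the greedy edges selected so far consists of cycles and paths. Each path joins an unmatched red point to an unmatched blue point.

For a subpath $\pi$, let $\ell(\pi)$ be its length, and let $H(\pi)$ be the sum of $|e|^p$ over its optimal edges. We claim that every whole path $\pi$, and every segment $\pi'$ starting at either end of a path, satisfy
$$\ell(\pi)^p\le H(\pi),\qquad(\ell(\pi')/2)^p\le H(\pi'). \tag{5}$$

This holds initially. Suppose a greedy edge $e$ joins two different paths $\pi_1,\pi_2$. The ends of each were an available pair, so $|e|\le\min\{\ell(\pi_1),\ell(\pi_2)\}$.

The function $(1+t^p)^{1/p}$ is concave, with values 1 and 3 at $t=0$ and $t=1$. Hence $(1+2t)^p\le1+t^p$ on $[0,1]$. This gives the first inequality for the merged path.

A new end segment consists of $\pi_1$, the edge $e$ and a possibly empty end segment $\pi''$ of $\pi_2$, or the same with the roles reversed. Half its length is at most $\ell(\pi_1)+\ell(\pi'')/2$. Subadditivity of $t^p$ gives the second inequality. This proves (5).

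By (1), $\mathrm{GR}$ is the integral over $r$ of the number of paths at time $r$. Paths containing an optimal edge longer than $r/8$ contribute at most $8\,\mathrm{OPT}$.

Consider any other path. Its ends are more than $r$ apart, so one end $x$ has $d(x,x_0)>r/2$. Follow the path from $x$ until it first leaves $B(x,r/4)$. By (5), this segment has $H\ge(r/8)^p$. Each of its optimal edges has an endpoint in $B(x,r/4)$, and so has its red endpoint outside $B(x_0,r/8)$.

These segments are disjoint, and together contain at most $N(r/8)$ optimal edges. By Hölder's inequality, their number is at most
$$(r/8)^{-p}\,\mathrm{OPT}^{\,p}\,N(r/8)^{1-p}.$$
Integrate over $r$. ∎

### C.8 Proof of Theorem B.12

*Upper bound.* Let $\mathcal R$ be the red sample and $\mathcal R'$ an independent copy, also independent of the blue set. The triangle inequality through the blue set gives
$$\mathbb E\,\mathrm{OPT}(\mathcal R,\mathcal R')\le2\,\mathbb E\,\mathrm{OPT}. \tag{6}$$

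Let $w$ be the conditional mean of $\mathrm{OPT}(\mathcal R,\mathcal R')$ given the pooled multiset $\mathcal R\cup\mathcal R'$. Lemma B.10 gives a point $x_0$ with $N(t)\le\min\{n,Cw^2/t^2\}$. Splitting the integral in Lemma B.11 at $t=w/\sqrt n$ gives
$$\mathrm{GR}\le8\,\mathrm{OPT}+C\,\mathrm{OPT}^{\,p}(w\sqrt n)^{1-p}.$$
Take expectations, using Hölder's inequality and (6). Finally, $(1-p)/2=\log_9(3/2)$.

*Lower bound.* We sample the example of [RT]. Let $I_0$ have a red point at 0 and a blue point at 1, and put $I_{j+1}=I_j\cup(I_j+2\cdot3^j)$. Among pairs of length $3^j$, process first those that bridge the gap between two sibling copies of $I_j$. Lemma B.1(c) enforces this order within a factor 2.

By induction, just before time $3^j$ the survivors are the ends of the copies of $I_j$. So the two ends of $I_k$ survive until time $3^k$.

Take $k=\lfloor\log_9n\rfloor$, and let $\mu,\mu'$ be uniform on the red and blue points of $I_k$. The sample charge has expected $\ell_1$ distance at most $2\sqrt{n2^k}$ from its mean. This is $o(n/2^k)$, because $n\ge9^k$. By Lemma B.1(a),
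$$\mathbb E\,\mathrm{GR}\ge(1-o(1))\,n\,(3/2)^k.$$

On the line, the 1-Wasserstein distance is the $L^1$ distance between distribution functions. Each empirical measure is therefore within expected distance $3^k/(2\sqrt n)$ of its distribution. Also $\mu$ and $\mu'$ are at distance 1. Hence $\mathbb E\,\mathrm{OPT}\le n+3^k\sqrt n\le2n$, and the ratio is at least $cn^{\log_9(3/2)}$. ∎

### C.9 Proof of Corollary 4.2

Couple the blue sample with a sample from $\mu$ so that they differ in $J$ points, with $\mathbb EJ\le\alpha n$. Run both instances on one ordered space, giving charge zero to absent points.

By Lemma B.1(a), the two values of $|U_r|$ differ by at most $2J$. By (1), the greedy costs differ by at most $J\Delta$. Apply Theorem B.5 to the instance with equal distributions, and then (6). ∎
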